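# Faster Equilibrium Computation in Multidimensional Congestion Games: Sumset and Meet-in-the-Middle Approaches

Claude

*Autonomous unpublished manuscript*

## Abstract

We give two algorithms that find a pure-strategy Nash equilibrium (PSNE), or report that none exists, in a $k$-dimensional congestion game ($k$-DCG) with $n$ players, $m$ resources, and arbitrary costs. For fixed $k$ and $m$, Irfan, Chan, and Soundy solve this problem in time $\mathcal O(nW^{2km})$, where $W$ is the largest total demand in any dimension. Our first algorithm is randomized and takes time $\widetilde{\mathcal O}(W^{km}\rho\,\sigma^{km-1})$. Here $\sigma\le\rho\le kW$ depend only on the *distinct* demand vectors and are polynomial in the largest single demand. We show that the exponent $km$ is optimal for bounds of this form, unless CNF formulas of unrestricted width can be decided exponentially faster than by exhaustive search. Our second algorithm is deterministic. For any constant number of distinct demand vectors, of any magnitude, it takes time $\widetilde{\mathcal O}(W^{k\lceil m/2\rceil})$. For binary demands, this lowers the exponent of $n$ from $2km+1$ to $k\lceil m/2\rceil$.

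## 1 INTRODUCTION

In a congestion game, players choose sets of resources and pay for each according to its load. When all players have unit weight, a PSNE always exists [Rosenthal, 1973]. With weights, existence can fail and is strongly NP-complete to decide [Dunkel and Schulz, 2008]. With vector-valued demands, only certain affine and exponential costs guarantee existence [Klimm and Schütz, 2022].

Irfan, Chan, and Soundy [2024] studied the vector-valued model computationally. Their main algorithm (their Theorem 5) handles arbitrary costs. It enumerates the $\mathcal O(W^{km})$ possible *configurations* of resource loads, and tests each by a dynamic program with another $\mathcal O(W^{km})$ states per player.

We know of no later work that improves this theorem, but integer programming algorithms can be substituted for the dynamic program. Algorithms for combinatorial $n$-fold programs [Jansen et al., 2024, 2026] give total time $\widetilde{\mathcal O}(W^{km}(\tau d_{\max})^{\mathcal O(km)})$, where $\tau$ counts the distinct demand vectors and $d_{\max}$ is their largest entry. This helps for small demands but can exceed the original bound for larger ones. If every player has only two strategies, the vector subset sum algorithm of Chen et al. [2026] gives $\mathcal O(W^{km}(n+d_{\max}^{km+\varepsilon}))$. That can be better than our first bound, but it does not cover three or more strategies. Both substitutions still visit every configuration. We therefore ask: *How cheaply can a configuration of a general game be tested? When must all configurations be visited?*

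Table 1: Running times for fixed $k$ and $m$. The parameters satisfy $\sigma\le\rho\le\min\{kW,\tau d_{\max}\}$ and $\sigma^2\le\rho d_{\max}$, and $\check n$ is the largest number of players sharing a demand vector. † Randomized, with one-sided error.

| Problem | Irfan et al. [2024] | This paper |
|---|---|---|
| General $k$-DCG | $\mathcal O(nW^{2km})$ | $\widetilde{\mathcal O}(W^{km}\rho\sigma^{km-1})$† |
| | | $\widetilde{\mathcal O}(W^{km}\rho^{km})$ |
| | | $2^{\mathcal O(\tau)}d_{\max}^{\mathcal O(1)}W^{k\lceil m/2\rceil+\varepsilon}$ |
| Nondecreasing costs | $\mathcal O(nW^{2km})$ | $\widetilde{\mathcal O}(W^{km-1}\tau\rho\sigma^{km-1})$† |
| $k$-class game | $\mathcal O(nW^{km+m})$ | $\widetilde{\mathcal O}(W^{km}\rho\sigma^{m-1})$† |
| Binary demands | $\mathcal O(n^{2km+1})$ | $\widetilde{\mathcal O}(n^{k\lceil m/2\rceil})$ |
| Constant $\tau$, in terms of $W$ | $\mathcal O(nW^{2km})$ | $\widetilde{\mathcal O}(W^{k\lceil m/2\rceil})$ |
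| Constant $\tau$, in terms of $\check n$ | $\mathcal O(n\check n^{\tau m+m})$ | $\widetilde{\mathcal O}(\check n^{\tau\lceil m/2\rceil})$ |

### Our Contributions

For general $k$-DCGs, we reduce the cost of testing a configuration from $\mathcal O(nW^{km})$ to $\widetilde{\mathcal O}(\rho\sigma^{km-1})$ (Section 4). Up to logarithms, this improves the earlier bound by a factor of at least $n(W/d_{\max})^{(km-1)/2}$ on every game. When $d_{\max}=W^{o(1)}$, the total time is $W^{km+o(1)}$.

The remaining exponent $km$ is conditionally optimal for every $k\ge1$ and $m\ge2$, even if an algorithm may depend on $d_{\max}$ through an arbitrary polynomial (Section 3).

With few distinct demands, the configurations need not be enumerated (Section 5). For constant $\tau$ and even $m$, our running time is about the fourth root of the earlier general bound.

In one regime we do not improve the exponent of $W$. If the costs are non-monotonic, $\tau$ is unbounded, and a single demand is comparable to $W$, our bound is $\widetilde{\mathcal O}(W^{2km})$.

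## 2 PRELIMINARIES

A $k$-DCG has players $N=\{1,\dots,n\}$ and resources $R=\{1,\dots,m\}$. Player $i$ has a strategy set $S_i\subseteq2^R\setminus\{\emptyset\}$ and a demand vector $\mathbf d_i\in\mathbb Z_{\ge0}^k$. Under a profile $\mathbf s$, resource $r$ has load $\mathbf x_r(\mathbf s)=\sum_{i:r\in s_i}\mathbf d_i$. Player $i$ pays $\pi_i(\mathbf s)=\sum_{r\in s_i}c_r(\mathbf x_r(\mathbf s))$, where each $c_r$ is an arbitrary real-valued function.

**Definition 1.** *(PSNE) A profile $\mathbf s$ is a PSNE if $\pi_i(\mathbf s)\le\pi_i(s_i',\mathbf s_{-i})$ for all $i\in N$ and $s_i'\in S_i$.*

An algorithm *solves* a game if it returns a PSNE or reports that none exists. A randomized algorithm must never return a non-equilibrium, and must find a PSNE with probability at least $3/4$ if there is one.

Throughout, $k\ge1$ and $m\ge2$ are fixed. Evaluating, adding, and comparing costs take unit time. Players with zero demand affect nobody and can best-respond at the end, so we assume there are none. Let $\mathcal D$ be the set of distinct demand vectors, and put

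$$
W=\Big\|\sum_{i\in N}\mathbf d_i\Big\|_\infty,\qquad \tau=|\mathcal D|,\qquad d_{\max}=\max_{\mathbf d\in\mathcal D}\|\mathbf d\|_\infty,
$$

$$
\rho=\sum_{\mathbf d\in\mathcal D}\|\mathbf d\|_\infty,\qquad \sigma=\Big(\sum_{\mathbf d\in\mathcal D}\|\mathbf d\|_\infty^2\Big)^{1/2}.
$$

Our $W$ is the $w_{\max}$ of Irfan et al. Besides the inequalities in Table 1, we have $n\le kW$ and $\tau\le(d_{\max}+1)^k$. The notation $\widetilde{\mathcal O}$ hides powers of $\log(W+1)$. Hidden constants and exponents may depend on the fixed parameters.

### Configurations and Groups

A *configuration* is a vector $\mathbf y=(\mathbf y_1,\dots,\mathbf y_m)\in\{0,\dots,W\}^{km}$. A *group* $g$ consists of all $n_g\le W$ players with a given demand $\mathbf d_g$ and a given strategy set $S_g$. Each demand vector occurs in at most $2^{2^m}=\mathcal O(1)$ groups.

Let $BR_g(\mathbf y)$ be the set of $s\in S_g$ such that

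$$
\sum_{r\in s\setminus s'}c_r(\mathbf y_r)\le\sum_{r\in s'\setminus s}c_r(\mathbf y_r+\mathbf d_g)\qquad\text{for all }s'\in S_g.\tag{1}
$$

We truncate the arguments of $c_r$ at $W$ in every coordinate. This affects no actual deviation and preserves monotonicity.

Let $\mathbf u_{g,s}=(\mathbb 1[r\in s]\,\mathbf d_g)_{r\in R}$ be the load contributed by a member of $g$ who plays $s$, and let $A_g(\mathbf y)=\{\mathbf u_{g,s}:s\in BR_g(\mathbf y)\}$. We write $A+A'$ for the set of pairwise sums, and $tA$ for the sum of $t$ copies of $A$. The next lemma restates the characterization behind the algorithm of Irfan et al. [2024].

**Lemma 2.** *A configuration $\mathbf y$ is the load vector of a PSNE if and only if*

$$
\mathbf y\in\sum_g n_gA_g(\mathbf y).\tag{2}
$$

*Every representation of $\mathbf y$ as such a sum yields a PSNE.*

*Proof.* In a profile with loads $\mathbf y$, inequality (1) says exactly that a member of $g$ does not gain by moving from $s$ to $s'$. A representation in (2) is a profile with loads $\mathbf y$ in which every chosen strategy satisfies (1). □

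## 3 COMPUTATIONAL COMPLEXITY

We first show that the factor $W^{km}$ is hard to avoid. The Exponential Time Hypothesis was recently refuted [OpenAI, 2026, Claude, 2026], so we do not start from formulas of bounded width. We reduce instead from CNF formulas with $V$ variables and any number $M$ of clauses of any width. To our knowledge, no algorithm for these runs in time $2^{(1-\delta)V}(V+M)^{\mathcal O(1)}$ for a constant $\delta>0$. Dividing the variables into blocks, as we do below, is a standard idea [Williams, 2005].

**Theorem 3.** *Fix $k\ge1$, $m\ge2$, and $0<\varepsilon\le1$. Suppose PSNE existence in $k$-DCGs with $m$ resources can be decided in time $\mathcal O(W^{km-\varepsilon}d_{\max}^{\,c})$ for some constant $c$. Then CNF satisfiability can be decided in time $2^{(1-\varepsilon/(km))V}(V+M)^{\mathcal O(1)}$. This holds even if each player has two strategies and the costs are given as tables. It also holds for randomized algorithms.*

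*Proof.* Add dummy variables so that $V=km\ell$, and give each resource its own block of $k\ell$ variables. Put $H=\sum_{j=1}^M(j+1)$ and $Q=8H+4$. Let $\mathbf e_1,\dots,\mathbf e_k$ be the unit vectors.

*Players.* The *small* players choose between two sides, $s^-=\{1\}$ and $s^+=R\setminus\{1\}$. They are:

- a *matcher* with demand $\mathbf e_1$ and an *evader* with demand $2\mathbf e_1$;
- for each clause $j\in\{1,\dots,M\}$, a *clause player* with demand $4(j+1)\mathbf e_1$;
- $H$ *padding players*, each with demand $4\mathbf e_1$.

Their total demand is $(Q-1)\mathbf e_1$. In addition, for each resource $r$ and dimension $i$, there are $2^\ell-1$ *variable players* with demand $Q\mathbf e_i$. Their strategies are $\{r'\}$ and $\{r,r'\}$, where $r'$ is the cyclic successor of $r$.

*Costs.* Given a load $\mathbf x$ on resource $r$, write its first coordinate modulo $Q$ as $4t+e$ with $e\in\{0,1,2,3\}$. Let $Y=\lfloor\mathbf x/Q\rfloor\bmod2^\ell$, taken coordinatewise, and read the $k\ell$ bits of $Y$ as an assignment to the block of $r$.

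Only the small players affect $(t,e)$, and this pair is the same on all resources of $s^+$. Only the variable players affect $Y$, and they can produce any assignment to all $m$ blocks simultaneously.

Set $c_r=\phi_r+\psi_r$, where the two terms are as follows.

- For $r\in\{1,2\}$, let $\phi_r=2m$ if $e=1$ and $\phi_r=-2m$ if $e=2$. As an exception, let $\phi_1=2m$ if $(t,e)=(H,2)$. In all other cases $\phi_r=0$.
- If $t=H+j+1$ for a clause $j$, let $\psi_r=2\cdot\mathbb 1[Y\text{ makes a literal of clause }j\text{ true}]-\mathbb 1[r\le2]$. Otherwise let $\psi_r=0$.

*Every PSNE is normal.* Call a profile *normal* if the matcher and the evader both play $s^+$ and resource 1 has $t=H$. The $\psi$-terms of either side sum to a number in $[-1,2m-3]$. Hence a small player gains from any move that lowers her $\phi$-cost by $2m$.

If the matcher and the evader are on different sides, the matcher has such a move. If both play $s^-$, the evader has one. If both play $s^+$ and resource 1 has $t\ne H$, the evader again has one. So every PSNE is normal.

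*Normal profiles.* In a normal profile, every resource has $t=H$ and $e\in\{0,3\}$, so every cost is $0$. After deviating, a variable player or a padding player still pays $0$, while the matcher or the evader pays $2m$. Clause player $j$ gains by moving to $s^-$ exactly when block 1 does not satisfy clause $j$. She gains by moving to $s^+$ exactly when none of the other blocks satisfies it.

Thus the assignment encoded by a PSNE satisfies every clause. Conversely, let the variable players encode a satisfying assignment. Put clause player $j$ on $s^+$ if block 1 satisfies her clause, and on $s^-$ otherwise. Use the padding players to raise $t$ to $H$ on resource 1, and put the matcher and the evader on $s^+$. This profile is a PSNE.

*Size.* We have $d_{\max}=Q=\mathcal O(M^2)$ and $W\le m2^\ell Q$. The game, including its cost tables, can be written in time $2^{V/m}(V+M)^{\mathcal O(1)}$. Since $1/m\le1/2\le1-\varepsilon/(km)$, the claimed bound follows. □

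Negative costs can be removed at the price of two extra resources. Add $2m+1$ to every $c_r$. Add a resource of constant cost $2m+1$ to the smaller strategy of each variable player, and a resource of constant cost $(m-2)(2m+1)$ to $s^-$. Both strategies of every player then shift by the same amount.

## 4 GENERAL COST: A SUMSET APPROACH

We now show how to test condition (2) quickly. Two known ideas are involved. Pairing equal summands reduces large multiplicities [Jansen and Rohwedder, 2023, Jansen et al., 2024]. Splitting summands at random confines partial sums to a window of square-root size [Chen et al., 2024].

These ideas do not combine directly. Pairing saves work because it produces two identical subproblems, whereas random splitting produces different ones. We resolve this by keeping $q$ subproblems at each level and connecting consecutive levels by the maps $a\mapsto2a$ and $a\mapsto2a+1$ modulo $q$. Every subproblem is then used exactly twice, while the random fluctuations of the levels do not amplify.

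The two procedures below work in any fixed dimension $D$. Their input is a target $\mathbf y\in\mathbb Z^D$, multiplicities $n_g\le W$, and nonempty sets $A_g\subseteq\{0,\dots,\delta_g\}^D$ with at most $p:=2^m$ elements each. The $\delta_g$ are positive integers satisfying

$$
\sum_g\delta_g=\mathcal O(\rho),\qquad\sum_g\delta_g^2=\mathcal O(\sigma^2).\tag{3}
$$

They test whether $\mathbf y\in\sum_gn_gA_g$. Put $\lambda=\lfloor\log_2W\rfloor+1$.

### Procedure 1: Bundle the Players

**Lemma 4.** *For each $0\le t<2^\lambda$, one can compute integers $0\le e_0,\dots,e_{\lambda-1}\le p+1$ with $t=\sum_l2^le_l$ and the following property. Every multiset of size $t$ with at most $p$ distinct values can be partitioned into parts of equal elements, with exactly $e_l$ parts of size $2^l$ for each $l$.*

*Proof.* Let $t'=\max\{0,\lfloor(t-p)/2\rfloor\}$ and $e_0=t-2t'\le p+1$. Pairing equal elements for as long as possible leaves at most $p$ unpaired, so there are $t'$ disjoint pairs of equal elements. Make the other $e_0$ elements singletons, and repeat on the multiset of $t'\le t/2$ pairs. Nothing remains after $\lambda$ rounds. □

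Apply the lemma to each $n_g$, and create $e_l$ *bundles* of level $l$ for group $g$. A bundle $b$ of this group has a level $l(b)$, an option set $A_b=A_g$, and a size $\delta_b=\delta_g$. By (3), there is a constant $C$ such that every level $l$ satisfies

$$
\sum_{b:\,l(b)=l}\delta_b\le C\rho,\qquad\sum_{b:\,l(b)=l}\delta_b^2\le C\sigma^2.\tag{4}
$$

By Lemma 4, if $\mathbf y\in\sum_gn_gA_g$, then there are $\mathbf v_b\in A_b$ with

$$
\mathbf y=\sum_b2^{l(b)}\mathbf v_b.\tag{5}
$$

### Procedure 2: Test a Configuration

Let $q=\lceil\rho/\sigma\rceil$ and $K=(C+\kappa)\lambda\sigma$, where $\kappa$ is a sufficiently large constant. Let $\operatorname{Box}(\mathbf z)$ be the set of integer vectors within $\ell_\infty$-distance $K$ of $\mathbf z$.

1. Give each bundle $b$ an independent, uniformly random *address* $h(b)\in\mathbb Z_q$. Reject if the bundles with some common level and address have total size greater than $K$.
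2. For each level $l$ and address $a$, compute the sumset $E_{l,a}$ of all $A_b$ with $l(b)=l$ and $h(b)=a$. An empty sum is $\{\mathbf 0\}$.
3. Put $F_{\lambda,a}=\{\mathbf 0\}$. For $l=\lambda-1,\dots,0$ and all $a$, with addresses taken modulo $q$, compute
$$
F_{l,a}=\big(E_{l,a}+F_{l+1,2a}+F_{l+1,2a+1}\big)\cap\operatorname{Box}\Big(\frac{\mathbf y}{2^lq}\Big).
$$
4. Put $G_0=\{\mathbf 0\}$. For $a=0,\dots,q-1$, compute
$$
G_{a+1}=(G_a+F_{0,a})\cap\operatorname{Box}\Big(\frac{(a+1)\mathbf y}{q}\Big).
$$
5. Accept if $\mathbf y\in G_q$.

The *deterministic version* uses $q=1$ and $K=C\rho$.

**Lemma 5.** *Procedure 2 accepts only if $\mathbf y\in\sum_gn_gA_g$, and in that case it accepts with probability at least $3/4$. It runs in time $\widetilde{\mathcal O}(\rho\sigma^{D-1})$. The deterministic version is always correct and runs in time $\widetilde{\mathcal O}(\rho^D)$. After acceptance, a representation of $\mathbf y$ can be recovered within $\mathcal O(W)$ times the respective bound.*

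*Proof. Soundness.* As $a$ ranges over $0,\dots,q-1$, the numbers $2a$ and $2a+1$ together cover each residue modulo $q$ exactly twice. Therefore

$$
\sum_aF_{l,a}\subseteq\sum_aE_{l,a}+\sum_aF_{l+1,a}+\sum_aF_{l+1,a}.
$$

By induction, $G_q\subseteq\sum_aF_{0,a}\subseteq\sum_b2^{l(b)}A_b=\sum_gn_gA_g$.

*Completeness.* Fix vectors $\mathbf v_b$ as in (5), independently of the addresses. Define $\mathbf f_{\lambda,a}=\mathbf 0$ and

$$
\mathbf f_{l,a}=\sum_{b:\,l(b)=l,\ h(b)=a}\mathbf v_b+\mathbf f_{l+1,2a}+\mathbf f_{l+1,2a+1}.
$$

For an integer interval $I=[x,x')$, put $\mathbf f_l(I)=\sum_{a\in I}\mathbf f_{l,a}$. One step of the recurrence replaces $[x,x')$ by $[2x,2x')$. Unrolling it gives

$$
\mathbf f_l(I)=\sum_{b:\,l(b)\ge l}Z_b\mathbf v_b,
$$

where $Z_b$ counts the integers in $[2^{l(b)-l}x,\,2^{l(b)-l}x')$ that are congruent to $h(b)$ modulo $q$.

The $Z_b$ are independent, with $\mathbb E Z_b=2^{l(b)-l}|I|/q$. *However large its mean, each $Z_b$ takes at most two consecutive values*, because any two residue classes meet an interval in numbers of points that differ by at most one. By (5),

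$$
\mathbb E\,\mathbf f_l(I)=\frac{|I|}{2^lq}\Big(\mathbf y-\sum_{b:\,l(b)<l}2^{l(b)}\mathbf v_b\Big).
$$

By (4), the subtracted sum has $\ell_\infty$-norm at most $2^lC\rho$. Hence $\mathbb E\,\mathbf f_{l,a}$ is within $C\rho/q\le C\sigma$ of $\mathbf y/(2^lq)$. Also, $\mathbb E\,\mathbf f_0([0,a))=a\mathbf y/q$.

Each coordinate of $Z_b\mathbf v_b$ ranges over an interval of length at most $\delta_b$, and $\sum_b\delta_b^2\le C\lambda\sigma^2$. By the inequality of Hoeffding [1963], a given coordinate of $\mathbf f_l(I)$ differs from its mean by more than $\kappa\lambda\sigma$ with probability at most $2\exp(-2\kappa^2\lambda/C)$. The same tail bound holds for each total size in Step 1, whose mean is at most $C\rho/q\le C\sigma$.

We need these bounds for all total sizes, all $\mathbf f_{l,a}$, and all $\mathbf f_0([0,a))$. These are $\mathcal O(\lambda q)=\mathcal O(4^\lambda)$ events. For large $\kappa$, they hold simultaneously with probability at least $3/4$. In that case Step 1 does not reject, and induction gives $\mathbf f_{l,a}\in F_{l,a}$ and $\mathbf f_0([0,a))\in G_a$. Finally, $\mathbf f_0([0,q))=\mathbf y$ by (5), so the procedure accepts.

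When $q=1$, all these quantities equal their means, so $K=C\rho$ suffices.

*Running time.* By the fast Fourier transform, two sets contained in boxes of side $\delta\ge1$ can be added in time $\widetilde{\mathcal O}(\delta^D)$. Compute $E_{l,a}$ along a balanced binary tree over its at most $K$ bundles. The total sizes of the nodes in one layer sum to at most $K$, so each layer costs $\widetilde{\mathcal O}(K^D)$. Each $F_{l,a}$ and each $G_a$ also costs $\widetilde{\mathcal O}(K^D)$. The total is $\widetilde{\mathcal O}(\rho+qK^D)$, which gives both stated bounds.

*Recovery.* Keep all intermediate sumsets. An element of a sum $X+X'$ can be split by scanning $X$. Tracing back from $\mathbf y\in G_q$ requires splitting $q2^l$ elements at level $l$, and hence $\mathcal O(qW)$ elements overall. Each costs $\widetilde{\mathcal O}(K^D)$, including the pass down the tree for $E_{l,a}$. □

**Theorem 6.** *Every $k$-DCG can be solved in randomized time $\widetilde{\mathcal O}(W^{km}\rho\,\sigma^{km-1})$ and in deterministic time $\widetilde{\mathcal O}(W^{km}\rho^{km})$.*

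*Proof.* Sort the players into groups. With $\delta_g=\|\mathbf d_g\|_\infty$, condition (3) holds because each demand vector occurs in $\mathcal O(1)$ groups. For each of the $(W+1)^{km}$ configurations $\mathbf y$, compute the sets $A_g(\mathbf y)$ in time $\mathcal O(\tau)=\mathcal O(\rho)$. If all are nonempty, run Procedures 1 and 2 with $D=km$. At the first acceptance, recover a representation and stop. Lemmas 2 and 5 give correctness and the time bounds. □

Since $\rho\le kW$ and $\sigma^2\le\rho d_{\max}$, we have $\rho\sigma^{km-1}=\mathcal O\big(W^{km}(d_{\max}/W)^{(km-1)/2}\big)$. This is the saving stated in the introduction. We also have $\rho\sigma^{km-1}\le\tau^{(km+1)/2}d_{\max}^{km}$, which is polynomial in $d_{\max}$. Thus Theorem 6 attains the exponent of $W$ in Theorem 3.

### VARIANT: $k$-CLASS CONGESTION GAME ($k$-CCG)

In a $k$-CCG, each demand vector has exactly one nonzero entry.

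**Corollary 7.** *Every $k$-CCG can be solved in randomized time $\widetilde{\mathcal O}(W^{km}\rho\,\sigma^{m-1})$.*

*Proof.* As Irfan et al. observe, different classes affect disjoint sets of $m$ coordinates. Condition (2) therefore splits into $k$ tests with $D=m$. Apply Lemma 5 to each, repeating it a constant number of times to bring its error below $1/(4k)$. □

### VARIANT: NONDECREASING COSTS

For monotonic costs, the exponent falls below $2km$ regardless of the demands.

**Corollary 8.** *Every $k$-DCG with nondecreasing costs can be solved in randomized time $\widetilde{\mathcal O}(W^{km-1}\tau\rho\,\sigma^{km-1})$. This is $\widetilde{\mathcal O}(W^{2km-1/(k+1)})$.*

*Proof.* Fix every coordinate of $\mathbf y$ except the first coordinate of $\mathbf y_1$, and let $\mathbf e$ be the unit vector of that coordinate. In each inequality (1), $c_1$ appears on at most one side. Its truth value therefore changes at most once along the resulting line. Binary search cuts the line into $\mathcal O(\tau)$ segments on which all sets $A_g$ are constant.

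A segment $\{\mathbf y-t\mathbf e:0\le t\le t_0\}$ contains a configuration satisfying (2) exactly when

$$
\mathbf y\in\sum_gn_gA_g+t_0\{\mathbf 0,\mathbf e\}.
$$

This is one call to Lemma 5, with one additional group. There are $(W+1)^{km-1}$ lines, which gives the first bound.

At least half of the $\tau$ distinct demands have norm $\Omega(\tau^{1/k})$. Hence $\tau^{1+1/k}=\mathcal O(\rho)=\mathcal O(W)$, which gives the second bound. □

## 5 MEET-IN-THE-MIDDLE APPROACH

We next avoid enumerating configurations. Write $\mathbf y=(\mathbf y',\mathbf y'')$, where $\mathbf y'$ holds the loads of the first $\lceil m/2\rceil$ resources. Call an inequality *separable* if it has the form $\alpha(\mathbf y')\le\beta(\mathbf y'')$ for arbitrary functions $\alpha$ and $\beta$.

A system of separable inequalities can be solved by listing the two halves separately and finding a point of one list that is dominated by a point of the other. This idea goes back to Horowitz and Sahni [1974] and, for systems of inequalities, appears in Impagliazzo et al. [2014].

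The best-response conditions (1) are separable for any cost functions. The obstacle is the requirement that some profile produces $\mathbf y$, since one strategy may use resources in both halves. We replace this requirement by a short list of separable systems, using two published results.

**Dominance search** [Bentley, 1980, Chan, 2008]. Given $L\ge2$ red and blue points in $\mathbb R^h$, one can find a red point that is coordinatewise at most some blue point, or decide that there is none. For fixed $h$, this takes time $\mathcal O(L\log^hL)$. For arbitrary $h$ and fixed $\varepsilon>0$, it takes time $2^{\mathcal O(h)}L^{1+\varepsilon}$.

**Parametric integer programming** [Eisenbrand and Shmonin, 2008, Theorem 4.1], extending Kannan [1992]. Let $B$ be an integer matrix with a fixed number of columns such that $P_{\mathbf b}=\{\mathbf x:B\mathbf x\le\mathbf b\}$ is bounded for every $\mathbf b$. In time polynomial in the encoding length of $B$, one can compute a list of pairs $(U,T)$, with $U$ a unimodular matrix and $T$ a rational affine map, that has the following property. For every $\mathbf b$, if $P_{\mathbf b}$ contains an integer point, then it contains $U\lceil T(\mathbf b)\rceil$ for some listed pair.

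The latter theorem also specifies which pairs serve which $\mathbf b$. We use only the combined list.

### Procedure 3: Search for a Configuration

The input consists of nonempty *supports* $S_g'\subseteq S_g$ for all groups, a nonempty set $J$ of $\mathcal O(1)$ groups, and a vector $\mathbf z\in\{0,\dots,W\}^{km}$. We seek a configuration $\mathbf y$ with $S_g'\subseteq BR_g(\mathbf y)$ for every group $g$, together with integers $x_{g,s}$, for $g\in J$ and $s\in S_g'$, such that

$$
x_{g,s}\ge0,\qquad\sum_{s\in S_g'}x_{g,s}=n_g,\qquad\sum_{g\in J}\sum_{s\in S_g'}x_{g,s}\mathbf u_{g,s}=\mathbf y-\mathbf z.\tag{6}
$$

**Lemma 9.** *This problem reduces to $\widetilde{\mathcal O}(1)$ dominance searches, each on $\mathcal O(W^{k\lceil m/2\rceil})$ points in dimension $\mathcal O(\tau)$. Each point can be computed in time $\widetilde{\mathcal O}(\tau)$.*

*Proof.* Write (6) as $B\mathbf x\le\mathbf b(\mathbf y)$. The matrix $B$ does not depend on $\mathbf y$, has $\mathcal O(1)$ rows and columns, and has entries of absolute value at most $d_{\max}$. The map $\mathbf b$ is affine. The first two families of constraints make the polyhedron bounded for every right-hand side. We may therefore compute the list of pairs $(U,T)$, in time $\widetilde{\mathcal O}(1)$.

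For each pair, write $T(\mathbf b(\mathbf y))=T'(\mathbf y')+T''(\mathbf y'')$ with $T'$ and $T''$ affine. For each 0–1 vector $\boldsymbol\eta$, define the integer vector

$$
\mathbf x(\mathbf y)=U\lceil T'(\mathbf y')\rceil+U\lceil T''(\mathbf y'')\rceil-U\boldsymbol\eta.\tag{7}
$$

For real numbers $a$ and $a'$, we have $\lceil a\rceil+\lceil a'\rceil-\lceil a+a'\rceil\in\{0,1\}$. So for each $\mathbf y$, some choice of $\boldsymbol\eta$ makes (7) equal to $U\lceil T(\mathbf b(\mathbf y))\rceil$. Consequently, (6) has an integer solution if and only if $B\mathbf x(\mathbf y)\le\mathbf b(\mathbf y)$ for one of the $\widetilde{\mathcal O}(1)$ triples $(U,T,\boldsymbol\eta)$.

Fix a triple. By (7), every row of $B\mathbf x(\mathbf y)\le\mathbf b(\mathbf y)$ is separable. So are the $\mathcal O(\tau)$ inequalities (1) that express $S_g'\subseteq BR_g(\mathbf y)$ for all $g$. Write all of them as $\alpha_j(\mathbf y')\le\beta_j(\mathbf y'')$.

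Create a red point $(\alpha_j(\mathbf y'))_j$ for each $\mathbf y'$ and a blue point $(\beta_j(\mathbf y''))_j$ for each $\mathbf y''$. Dominating pairs correspond exactly to configurations satisfying all the inequalities. For such a configuration, (7) supplies the integers $x_{g,s}$. □

**Theorem 10.** *The following bounds hold deterministically for arbitrary costs.*

*(a) If $\tau$ is bounded by a constant, a $k$-DCG can be solved in time $\widetilde{\mathcal O}(W^{k\lceil m/2\rceil})$, however large its demands are.*

*(b) For every fixed $\varepsilon>0$, every $k$-DCG can be solved in time $2^{\mathcal O(\tau)}d_{\max}^{\mathcal O(1)}W^{k\lceil m/2\rceil+\varepsilon}$.*

*Proof.* In both parts, we try all $2^{\mathcal O(\tau)}$ choices of supports.

(a) Run Procedure 3 with $J$ equal to the set of all groups and $\mathbf z=\mathbf 0$. By Lemma 2, any solution gives a PSNE. Conversely, a PSNE gives a solution for the supports that it uses. The dominance searches have constant dimension, so Lemma 9 gives the time bound.

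(b) Put $D=km$ and $\Gamma=D!\,d_{\max}^D$. Suppose a PSNE exists, and fix its configuration and its supports. Among all profiles with this configuration that use only these supports, choose one whose vector of counts $(x_{g,s})$ is lexicographically largest. This profile is also a PSNE. Call a group *split* if two of its strategies are each used by at least $\Gamma$ of its members.

We claim that at most $D$ groups are split. Otherwise, take $D+1$ split groups, and in each take the difference $\mathbf u_{g,s}-\mathbf u_{g,s'}$ of two such strategies. These $D+1$ vectors lie in $[-d_{\max},d_{\max}]^D$. By Cramer's rule, they have a nontrivial integer linear dependence with coefficients of absolute value at most $\Gamma$. Moving players according to this dependence, or according to its negative, preserves the loads and keeps all counts nonnegative. One of the two moves increases the count vector lexicographically, a contradiction.

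Now enumerate a nonempty set $J$ of at most $D$ groups, intended to contain all split groups. For each $g\notin J$, enumerate a strategy $s_g\in S_g'$, intended to be its most used one. Under the correct choices, fewer than $p\Gamma$ members of each $g\notin J$ use other strategies. The combined load $\mathbf z$ of the groups outside $J$ then satisfies

$$
\Big\|\mathbf z-\sum_{g\notin J}n_g\mathbf u_{g,s_g}\Big\|_\infty=\mathcal O(\tau\Gamma d_{\max}).
$$

Enumerate all configurations $\mathbf z$ in this range. Altogether there are $2^{\mathcal O(\tau)}d_{\max}^{\mathcal O(1)}$ choices.

For each choice, use the deterministic version of Lemma 5 to check that

$$
\mathbf z\in\sum_{g\notin J}n_g\{\mathbf u_{g,s}:s\in S_g'\}.
$$

This takes time $\widetilde{\mathcal O}((\tau d_{\max})^D)$. If the check succeeds, run Procedure 3. Any solution it finds, combined with a representation of $\mathbf z$, is a PSNE by Lemma 2. If a PSNE exists, the correct choices produce a solution. The time bound follows from Lemma 9 and dominance search in dimension $\mathcal O(\tau)$, after rescaling $\varepsilon$. □

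Part (b) gives time $W^{k\lceil m/2\rceil+\varepsilon+o(1)}$ whenever $d_{\max}=W^{o(1)}$ and $\tau=o(\log W)$. By Theorem 3, replacing its factor $2^{\mathcal O(\tau)}$ with a polynomial in $\tau$ would give an exponentially faster algorithm for CNF satisfiability.

### VARIANT: BINARY DEMAND VECTORS

**Corollary 11.** *A $k$-DCG with demands in $\{0,1\}^k$ can be solved deterministically in time $\widetilde{\mathcal O}(n^{k\lceil m/2\rceil})$.*

*Proof.* Here $\tau<2^k$ and $W\le n$, so Theorem 10(a) applies. □

### VARIANT: $k$-DCG WITH PLAYER TYPES

**Corollary 12.** *Suppose $\tau$ is constant and at most $\check n$ players share any demand vector. Then the game can be solved deterministically in time $\widetilde{\mathcal O}(\check n^{\tau\lceil m/2\rceil})$, where the hidden logarithms are in $\check n$.*

*Proof.* We use the reduction from Theorem 9 of Irfan et al. [2024]. Let $\bar{\mathbf d}_1,\dots,\bar{\mathbf d}_\tau$ be the distinct demands. Give each player of type $t$ the $t$-th unit vector of $\mathbb Z^\tau$ as her demand, and use the costs $\widetilde c_r(\mathbf x)=c_r(\sum_tx_t\bar{\mathbf d}_t)$. Every player's cost is unchanged in every profile. The new game has dimension $\tau$ and total demand at most $\check n$ in each dimension. Apply Theorem 10(a). □

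## 6 CONCLUSION

For fixed $k$ and $m$, we have given two faster methods for computing a PSNE under arbitrary costs. The sumset method tests a configuration in time that depends, up to logarithms, only on the distinct demands. Its exponent $km$ is conditionally optimal among algorithms polynomial in the largest demand. The meet-in-the-middle method lowers the exponent to $k\lceil m/2\rceil$ when there are few distinct demands.

Two questions remain open. The first is whether every $k$-DCG can be solved in time $(Wd_{\max})^{km+o(1)}$. The second is whether the exponent $2km$ can be lowered for non-monotonic costs and many large demands. In that regime, testing a single configuration includes partitioning numbers into $m$ parts of equal sum, whose exact pseudopolynomial complexity is left open by Bringmann et al. [2026].
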